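\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal spectral gap and asymptotic variance for Langevin dynamics with a single Stratonovich perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdulle, Pavliotis and Vilmart showed that a Stratonovich noise along a divergence-free field $g$ never decreases the spectral gap of the overdamped Langevin dynamics and never increases its asymptotic variance. We determine how much can be gained, for every smooth positive target density $\pi$ on $\R^d$, $d\ge2$. A single scalar noise approximates, in the norm resolvent sense, any additional reversible diffusion of the same size. This gives exact formulas for the optimal gap and variance at every noise strength. If $\pi$ has covariance $\Sigma$ and the unperturbed gap is $\lambda_L$, the optimal gap under the constraint $\int|g|^2d\pi\le\delta$ lies between $\lambda_L+\delta/\tr\Sigma$ and $(d+\delta)/\tr\Sigma$, and its distance to the upper bound vanishes as $\delta\to\infty$. Neither convexity nor a Poincar\'e inequality is assumed. For $d\geq3$ the formulas hold under every $L^p$ constraint on $|g|^2$. In the plane they hold for all targets only when $p=1$. The results are illustrated on a warped Gaussian distribution.
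\end{abstract}

\section{Introduction}

Many computations in statistical physics and Bayesian statistics reduce to averaging an observable $\phi$ against a probability measure $\pi(dx)=Z^{-1}e^{-V(x)}dx$ on $\R^d$. Throughout, $d\ge2$, $V$ is smooth and $Z<\infty$. The letter $\pi$ also denotes the density. We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the scalar product and norm of $L^2(\pi)$, and variances and covariances are taken under $\pi$. Such averages are commonly estimated along a trajectory of the overdamped Langevin dynamics
\begin{equation}\label{e:lang}
dX=-\nabla V(X)\,dt+\sqrt2\,dW_t,
\end{equation}
with generator $\cL=\Delta-\nabla V\cdot\nabla$. The spectral gap $\lambda_L$ of $\cL$ governs the time needed to reach equilibrium, and the asymptotic variance $\sigma_L^2(\phi)$ governs the statistical error. Both can be poor for anisotropic or multimodal targets.

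One remedy is to add a drift $g$ satisfying
\begin{equation}\label{e:div}
\ddiv(\pi g)=0,
\end{equation}
see \cite{HHS,LNP,DLP}, and \cite{CFIN,FLLX} for strong drifts. The resulting dynamics is not reversible. Abdulle, Pavliotis and Vilmart \cite{APV} proposed instead
\begin{equation}\label{e:strato}
dX=-\nabla V(X)\,dt+\sqrt2\,g(X)\circ d\beta_t+\sqrt2\,dW_t,
\end{equation}
where $\beta$ is a scalar Brownian motion independent of $W$. They proved that under \eqref{e:div} the generator $\cL_S=\cL+(g\cdot\nabla)^2$ is symmetric in $L^2(\pi)$, and that its gap and variance satisfy
\begin{equation}\label{e:APV}
\lambda_S\ge\lambda_L,\qquad \sigma_S^2(\phi)\le\sigma_L^2(\phi).
\end{equation}
Louis, Pavliotis and Vilmart \cite{LPV} recently quantified the first inequality for Gaussian targets and fields $g=J\nabla V$, with $J$ constant and skew-symmetric. These fields satisfy $g\cdot\nabla V=0$. If $V\in H^1(\pi)$, taking $V$ as a test function therefore gives
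\begin{equation}\label{e:ceiling}
\lambda_S\le\|\nabla V\|_\pi^2/\Var V,
\end{equation}
however large $J$ is.

A separate line of work optimizes over all reversible diffusions \cite{CTZ,LPRSS}. In particular, Cui, Tong and Zahm \cite{CTZ} showed, under a regularity assumption on the moment map of $\pi$, that the best gap for a diffusion matrix of mean trace $\delta$ is $\delta/\tr\Sigma$, where $\Sigma$ is the covariance of $\pi$. The diffusion matrix $I+gg^T$ of \eqref{e:strato} is much more constrained, since the added term has rank one and $g$ must solve \eqref{e:div}. In this paper we show that neither constraint costs anything, and we deduce the sharp form of \eqref{e:APV}.

Let $\cR$ be the set of measurable, locally bounded fields $R$ of symmetric positive semidefinite matrices with $\int\tr R\,d\pi<\infty$. For $R\in\cR$ put
\[
\cE_R(u,v)=\int\nabla u\cdot(I+R)\nabla v\,d\pi,\qquad H_R=\{u\in L^2(\pi)\cap H^1_{\rm loc}:\ \cE_R(u):=\cE_R(u,u)<\infty\}.
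\]
Let $\cL_R=\pi^{-1}\ddiv(\pi(I+R)\nabla\,\cdot\,)$ be the associated self-adjoint operator, and let $G_R=(1-\cL_R)^{-1}$. The gap and the asymptotic variance are
\[
\lambda(R)=\inf_u\frac{\cE_R(u)}{\Var u},\qquad \sigma_R^2(\phi)=\sup_u\frac{\Cov(\phi,u)^2}{\cE_R(u)},
\]
where $u$ runs over the nonconstant elements of $H_R$. If $\lambda(R)>0$ and $\phi$ is centred, then $\sigma_R^2(\phi)=\langle\phi,(-\cL_R)^{-1}\phi\rangle_\pi$. This is the normalization of \cite{APV}; the variance in the central limit theorem is twice as large.

We call $g$ \emph{admissible} if it is smooth, belongs to $L^2(\pi)$ and satisfies \eqref{e:div}. The dynamics \eqref{e:lang} corresponds to $R=0$ and \eqref{e:strato} to $R=gg^T$. Several independent noises correspond to $R=\sum_jg^j(g^j)^T$.

\begin{theorem}[Universality of the perturbed dynamics]\label{th:univ}
Let $R\in\cR$ be continuous. There are admissible fields $g_n$ such that $G_{g_ng_n^T}\to G_R$ in operator norm on $L^2(\pi)$, and
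\begin{itemize}
\item[(i)] $|g_n|^2\le\tr R$ everywhere, if $d\ge3$;
\item[(ii)] $\|g_n\|_\pi^2\le\int\tr R\,d\pi$, if $d=2$.
\end{itemize}
If $d=2$ and $\det R\in L^1(\pi)$, one can require instead of {\rm(ii)} that
\begin{itemize}
\item[(iii)] $|g_n|^2\le\tr R+\det R$ everywhere.
\end{itemize}
The spectral gaps converge to $\lambda(R)$. If $\lambda(R)>0$, the asymptotic variances converge to $\sigma^2_R(\phi)$, uniformly over $\|\phi\|_\pi\le1$.
\end{theorem}

For example, suppose that $\lambda_L>0$ and take $R=(\delta/d)I$. For every $\eps>0$ we obtain one admissible field with $\|g\|_\pi^2\le\delta$, and even $|g|^2\le\delta$ if $d\ge3$, such that
\begin{equation}\label{e:factor}
\lambda_S\ge\Big(1+\frac\delta d\Big)\lambda_L-\eps,\qquad
\sigma_S^2(\phi)\le\frac{\sigma_L^2(\phi)}{1+\delta/d}+\eps\Var\phi\quad\text{for all }\phi\in L^2(\pi).
\end{equation}

A field adapted to the target can do much better. For $\delta>0$ and $p\in[1,\infty]$, let $\cG_p(\delta)$ be the set of admissible $g$ with $\||g|^2\|_{L^p(\pi)}\le\delta$, and put
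\[
\Lambda_p(\delta)=\sup_{g\in\cG_p(\delta)}\lambda_S,\qquad \cV_p(\delta,\phi)=\inf_{g\in\cG_p(\delta)}\sigma_S^2(\phi).
\]
Let $q$ be the exponent conjugate to $p$. For $F\in C_c^\infty(\R^d;\R^m)$ set $\Var F=\sum_i\Var F_i$ and
\[
N(F)=\int|DF|^2d\pi+\delta\,\big\||DF|_{\op}^2\big\|_{L^q(\pi)},
\]
where $|\cdot|$ is the Frobenius norm and $|\cdot|_\op$ the operator norm.

\begin{theorem}[Optimal spectral gap and asymptotic variance]\label{th:opt}
Assume that $d\ge3$ or $p=1$. Then
\begin{equation}\label{e:gapformula}
\Lambda_p(\delta)=\inf_{m\ge1}\ \inf_{0\ne F\in C_c^\infty(\R^d;\R^m)}\frac{N(F)}{\Var F}.
\end{equation}
If this number is positive, then for every nonconstant $\phi\in L^2(\pi)$,
\begin{equation}\label{e:varformula}
\cV_p(\delta,\phi)=\sup_{0\ne u\in C_c^\infty(\R^d)}\frac{\Cov(\phi,u)^2}{N(u)}.
\end{equation}
These are also the optimal values of $\lambda(R)$ and $\sigma_R^2(\phi)$ over all $R\in\cR$ with $\|\tr R\|_{L^p(\pi)}\le\delta$.
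\end{theorem}

In particular, several noises do no better than one noise of the same total size. For the energy constraint $p=1$ the formulas can be evaluated almost exactly. Let
\[
\mathsf K(\phi)=\sup\{\Cov(\phi,u):u\in C_c^\infty,\ |\nabla u|\le1\}
\]
be the Kantorovich--Rubinstein norm of the measure $(\phi-\int\phi\,d\pi)\pi$.

\begin{theorem}[Sharp acceleration and variance reduction]\label{th:sharp}
Assume that $\pi$ has a finite covariance matrix $\Sigma$, with eigenvalues $s_1,\dots,s_d$. Define $\ell(\delta)$ by $\sum_i(\ell(\delta)s_i-1)_+=\delta$. For all $d\ge2$, $\delta>0$ and nonconstant $\phi\in L^2(\pi)$,
\begin{gather}
\lambda_L+\frac{\delta}{\tr\Sigma}\le\Lambda_1(\delta)\le\ell(\delta)\le\frac{d+\delta}{\tr\Sigma},\label{e:gapbounds}\\
\frac1{\sigma_L^2(\phi)}+\frac{\delta}{\mathsf K(\phi)^2}\le\frac1{\cV_1(\delta,\phi)}\le\frac{1+\delta}{\mathsf K(\phi)^2}.\label{e:varbounds}
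\end{gather}
Moreover,
\begin{equation}\label{e:asympt}
\Lambda_1(\delta)=\frac{d+\delta}{\tr\Sigma}+o(1)\qquad\text{as }\delta\to\infty.
\end{equation}
If $\pi$ is Gaussian, and $d\ge3$ or $p=1$, then $\Lambda_p(\delta)=\ell(\delta)$ for every $\delta>0$.
\end{theorem}

\begin{remark}
The gain $\delta/\tr\Sigma$ does not depend on the height of the energy barriers, and it is not limited by \eqref{e:ceiling}. It is available even for heavy-tailed targets of finite variance with $\lambda_L=0$. For an isotropic Gaussian, $\ell(\delta)=(1+\delta/d)\lambda_L$, so the factor in \eqref{e:factor} is the best one valid for all targets.
\end{remark}

The case excluded from Theorem~\ref{th:opt} is a true exception.

\begin{theorem}[The planar case]\label{th:plane}
Let $d=2$ and $\delta>0$.
\begin{itemize}
\item[(a)] If the density $\pi$ is bounded, then $\lambda_L\sqrt{1+\delta}\le\Lambda_\infty(\delta)\le26\,\|\pi\|_\infty\sqrt{1+\delta}$.
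\item[(b)] For the standard Gaussian, $\Lambda_p(\delta)<1+\delta/2$ and \eqref{e:gapformula} fails, for every $p\in(1,\infty]$.
\end{itemize}
\end{theorem}

Thus, for a bounded density with $\lambda_L>0$, the best gap under the bound $|g|^2\le\delta$ grows like $\sqrt\delta$ in the plane and like $\delta$ in higher dimensions. Our last result gives, for constant $R$, a field in closed form that uses the target only through $\nabla V$. We write $(\ddiv J)_i=\sum_j\partial_jJ_{ij}$.

\begin{theorem}[An explicit perturbation]\label{th:explicit}
Let $d\ge3$ and $|\nabla^2V|_\op\le K$, and let $A$ be a constant positive semidefinite matrix. There is a smooth periodic skew-symmetric matrix field $J$, depending only on $A$, such that the fields
\[
g_n(x)=(\ddiv J)(nx)-\tfrac1nJ(nx)\nabla V(x),\qquad n\ge1,
\]
are admissible and satisfy $\big|\|g_n\|_\pi^2-\tr A\big|+\|G_{g_ng_n^T}-G_A\|\le C(d,K,A)/n$.
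\end{theorem}

\begin{remark}
Several ingredients are borrowed. The matrix $I+gg^T$ is the conductivity of a uniaxial polycrystal, and the laminates behind (i) and (iii) are classical in that setting. They realize the arithmetic mean of Schulgasser \cite{Sch} and the geometric mean of Dykhne \cite{Dyk}; see \cite{Mil}. Imposing a divergence constraint by fast oscillation is standard in convex integration, and Theorem~\ref{th:explicit} uses the Mikado flows of Daneri and Sz\'ekelyhidi \cite{DS}. Effective diffusion produced by many transport noises is studied in \cite{Gal,BMM}. Duality between gap maximization and Lipschitz maps of large variance appears in \cite{SBXD} for graphs and, as weak duality, in \cite{Nay} for compact manifolds. The minimax argument behind \eqref{e:varformula} and the role of the Kantorovich norm come from optimal reinforcement and mass optimization \cite{BOV,BB}. The slope $1/\tr\Sigma$ is that of \cite{CTZ}. Our contribution is to show that \eqref{e:strato} reaches the optimum over all reversible perturbations, to compute this optimum for general targets, and to identify the constraints for which this holds.
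\end{remark}

\begin{remark}
All the results concern the dynamics in continuous time. We do not claim that the optimal values are attained. The nearly optimal fields depend on $\delta$ and oscillate rapidly, and the constraints do not control their derivatives. The cost of discretizing \eqref{e:strato} is a separate question.
\end{remark}

\section{Proof of the main results}

We first note that $C_c^\infty$ is dense in the Hilbert space $H_R$. Indeed, by truncation it suffices to approximate a bounded $u$. Cutoffs with $|\nabla\chi_k|\le1/k$ satisfy $\cE_R(\chi_k)\le k^{-2}(1+\int\tr R\,d\pi)$, so $\chi_ku\to u$ in $H_R$, and we can then mollify. Taking $u=1$ shows that the form is recurrent \cite[Thm.~1.6.3]{FOT}. Hence, for admissible $g$, the process \eqref{e:strato} does not explode, and its generator in $L^2(\pi)$ is $\cL_{gg^T}$.

We next recall H-convergence. Let $\Omega$ be bounded and open, and consider symmetric matrix fields with $I\le M_n\le cI$ for a fixed $c$. They \emph{H-converge} to $M$ on $\Omega$ if, for every $f\in H^{-1}(\Omega)$, the solutions $u_n\in H_0^1(\Omega)$ of $-\ddiv(M_n\nabla u_n)=f$ and their fluxes $M_n\nabla u_n$ converge weakly, in $H^1_0$ and $L^2$, to the solution and flux for $M$. We use the following results of Spagnolo, Murat and Tartar \cite{MT}, \cite[Secs.~1.2--1.3]{All}.
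\begin{itemize}
\item[(H1)] For fixed $c$, H-convergence is metrizable, and convergence almost everywhere implies H-convergence.
\item[(H2)] If $\Omega$ is, up to a null set, a finite disjoint union of open sets on each of which $M_n$ H-converges to $M$, then it does so on $\Omega$. (This follows from compactness and locality.)
\item[(H3)] If $M_n$ H-converges to $M$, $u_n\rightharpoonup u$ in $H^1(\Omega)$, and $\ddiv(M_n\nabla u_n)$ is bounded in $L^2(\Omega)$, then $M_n\nabla u_n\rightharpoonup M\nabla u$ in $L^2(\Omega)$.
\item[(H4)] If $M(t)$ is $1$-periodic, then in any orthonormal coordinates $M(nx_k)$ H-converges to the constant matrix $M^*$ determined as follows. Each of the quantities
\[
\frac1{M_{kk}},\qquad\frac{M_{kj}}{M_{kk}},\qquad M_{ij}-\frac{M_{ik}M_{kj}}{M_{kk}}\qquad(i,j\ne k),
\]
evaluated at $M^*$, equals its average over a period.
\end{itemize}
When $M(t)=I+A_1$ on $(0,\theta)$ and $M(t)=I+A_2$ on $(\theta,1)$, we call $M^*-I$ the \emph{laminate} of $A_1$ and $A_2$ with normal $e_k$ and proportions $\theta$, $1-\theta$.

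The first lemma passes from local H-convergence to convergence in operator norm. It needs no compactness at infinity.

\begin{lemma}\label{l:local}
Let $R_n,R\in\cR$ coincide outside an open cube $Q$ and be uniformly bounded on $Q$. If $I+R_n$ H-converges to $I+R$ on $Q$, then $\|G_{R_n}-G_R\|\to0$.
\end{lemma}

\begin{proof}
Let $f_n,k_n$ lie in the unit ball of $L^2(\pi)$, and put $u_n=G_{R_n}f_n$ and $v_n=G_Rk_n$. Since $H_{R_n}=H_R$, we can test each equation with the other solution. This gives
\begin{equation}\label{e:resid}
\langle(G_{R_n}-G_R)f_n,k_n\rangle_\pi=\int_Q(R-R_n)\nabla u_n\cdot\nabla v_n\,d\pi.
\end{equation}
It suffices to show that every subsequence has a further subsequence along which \eqref{e:resid} tends to zero. So assume that $u_n$ converges weakly in $H^1(Q)$ and that $k_n\rightharpoonup k$ in $L^2(\pi)$. The functions
\[
\ddiv((I+R_n)\nabla u_n)=u_n-f_n+\nabla V\cdot(I+R_n)\nabla u_n
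\]
are bounded in $L^2(Q)$. By (H3), $(R-R_n)\nabla u_n\rightharpoonup0$ in $L^2(Q)$.

Next, $w_n=G_R(k_n-k)$ tends to zero weakly in $H_R$, hence strongly in $L^2_{\rm loc}$. For $\chi\in C_c^\infty$ equal to $1$ on $Q$, testing with $\chi^2w_n$ gives
\[
\int\chi^2|\nabla w_n|^2d\pi\le\int\chi w_n\big[\chi(k_n-k-w_n)-2\nabla\chi\cdot(I+R)\nabla w_n\big]d\pi\to0.
\]
Thus $\nabla v_n$ converges strongly in $L^2(Q)$, and \eqref{e:resid} tends to zero.
\end{proof}

For $c\ge0$, let $\cK_c$ be the set of constant positive semidefinite matrices $A$ with the following property. For every bounded open $\Omega$ there are $g_n\in C_c^\infty(\Omega;\R^d)$, satisfying \eqref{e:div} and $|g_n|^2\le c$, such that $I+g_ng_n^T$ H-converges to $I+A$ on $\Omega$.

\begin{lemma}\label{l:const}
Let $A$ be positive semidefinite. Then $A\in\cK_{\tr A}$ if $d\ge3$, and $A\in\cK_{\tr A+\det A}$ if $d=2$.
\end{lemma}

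\begin{proof}
\emph{Step 1: $hh^T\in\cK_{|h|^2}$ for $h\in\R^d$.} We may assume $h=|h|e_1\neq0$. Fix $\eta\in(0,1)$. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1-\eta$ and $\chi=1-\eta$ outside a subset of $\Omega$ of measure at most $\eta$. Take a smooth $1$-periodic function $S$ with $|S'|\le1$, and $|S'|=1$ outside a fraction $\eta$ of the period. Put
\[
\psi=\frac{|h|}{n}\,\pi\chi\,S(nx_2),\qquad g=\pi^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0).
\]
Then \eqref{e:div} holds, and $g=\chi S'(nx_2)h+O(1/n)$ uniformly. So $|g|\le|h|$ for large $n$. Letting $\eta\to0$ with $n=n(\eta)$ large enough, we get $gg^T\to hh^T$ in measure on $\Omega$. Now apply (H1) to a subsequence.

\emph{Step 2: a laminate of $A_1,A_2\in\cK_c$ belongs to $\cK_c$.} For fixed $n$, the layered field in (H4) is constant on each of two disjoint open sets that cover $\Omega$ up to a null set. Add the vector fields that the definition of $\cK_c$ provides on these two sets. Their supports are disjoint, so by (H2) the layered field is an H-limit of the required form. Now let $n\to\infty$ and use metrizability.

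\emph{Step 3: $d\ge3$.} We use induction on the rank of $A$. Rank at most one is Step~1. Otherwise choose coordinates in which $A=\diag(a_1,\dots,a_d)$ with $a_1,a_2>0$, and put
\[
A_1=\diag(a_1+a_2,0,a_3,\dots,a_d),\qquad A_2=\diag(0,a_1+a_2,a_3,\dots,a_d).
\]
These matrices have the same trace as $A$ and smaller rank. They are diagonal with the same third entry, so by (H4) their laminate with normal $e_3$ is $\theta A_1+(1-\theta)A_2$. For $\theta=a_1/(a_1+a_2)$ this is $A$.

\emph{Step 4: $d=2$.} Let $A=\diag(a,b)$ and $h_\pm=(\sqrt a,\pm\sqrt{b(1+a)})$, so that $|h_\pm|^2=\tr A+\det A$. The two matrices $M=I+h_\pm h_\pm^T$ have opposite entries $M_{12}$, and both satisfy $M_{11}=1+a$ and $M_{22}-M_{12}^2/M_{11}=1+b$. By (H4), the laminate of $h_+h_+^T$ and $h_-h_-^T$ with normal $e_1$ and equal proportions is $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
\emph{Step 1: one cube.} Let $Q$ be an open unit cube, and let $R'\in\cR$ equal $R$ on $Q$. We claim that $R'$ can be replaced on $Q$ by $gg^T$, with an arbitrarily small change of the resolvent in norm. Here $g\in C_c^\infty(Q;\R^d)$ satisfies \eqref{e:div} and the bound (i), (ii) or (iii) on $Q$. We make finitely many successive replacements, each justified by Lemma~\ref{l:local}.

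Divide $Q$ into small equal cubes, and let $\omega$ be the largest oscillation of $R$, in operator norm, on one of them. On a small cube $Q'$ with centre $x_0$, replace $R$ by the positive part $A=(R(x_0)-\omega I)_+$. These fields converge to $R$ almost everywhere as the mesh tends to zero, so (H1) applies. By Weyl's inequality, the ordered eigenvalues of $A$ are at most those of $R(x)$ for $x\in Q'$. Hence $\tr A\le\tr R$ and $\det A\le\det R$ on $Q'$. Applying Lemma~\ref{l:const} on each $Q'$, together with (H2), proves the claim in cases (i) and (iii).

In case (ii), choose coordinates in which $A=\diag(a,b)$, and suppose that $ab>0$. By (H4), the laminate of $\diag(a/\theta,0)$ and $\diag(0,b)$ with normal $e_2$ and proportions $\theta$, $1-\theta$ is
\[
A_\theta=\diag\Big(a,\frac{(1-\theta)b}{1+\theta b}\Big).
\]
It tends to $A$ as $\theta\to0$. On $Q'$, replace $A$ by $A_\theta$ for a small fixed $\theta$, and then replace $A_\theta$ by the corresponding layered field $B_n$ for large $n$. Since
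\[
\int_{Q'}\tr B_n\,d\pi\to(a+(1-\theta)b)\,\pi(Q')<(a+b)\,\pi(Q'),
\]
the integral of the trace does not increase. After doing this in every small cube with $ab>0$, the field is constant, with determinant zero, on each of finitely many open sets that cover $Q$ up to a null set. Lemma~\ref{l:const} and (H2) now prove the claim.

\emph{Step 2: the whole space.} Fix $\eps>0$ and enumerate the open unit lattice cubes $Q_1,Q_2,\dots$ Put $R^0=R$. By Step~1, we obtain $R^j$ from $R^{j-1}$ by placing $g^j(g^j)^T$ on $Q_j$, with
\[
\|G_{R^j}-G_{R^{j-1}}\|\le2^{-j}\eps.
\]
The locally finite sum $g=\sum_jg^j$ is admissible and satisfies the required bound.

Let $f\in L^2(\pi)$ and $u_j=G_{R^j}f$. The sequence $u_j$ converges in $L^2(\pi)$ to some $u$ with $\|u-G_Rf\|_\pi\le\eps\|f\|_\pi$. Moreover $\cE_{R^j}(u_j)\le\|f\|_\pi^2$, and on any ball $R^j=gg^T$ almost everywhere for large $j$. Hence $u_j\rightharpoonup u$ in $H^1_{\rm loc}$, and $u\in H_{gg^T}$ by lower semicontinuity. Passing to the limit gives
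\[
\langle u,v\rangle_\pi+\cE_{gg^T}(u,v)=\langle f,v\rangle_\pi\qquad(v\in C_c^\infty).
\]
By density, $u=G_{gg^T}f$. Thus $\|G_{gg^T}-G_R\|\le\eps$.

\emph{Step 3: gap and variance.} On centred functions, $G_R$ has norm $1/(1+\lambda(R))$, so the gaps converge. If $\lambda(R)>0$, then $(-\cL_R)^{-1}=(1-G_R)^{-1}-1$ on centred functions. Inversion is continuous in operator norm, so the variances converge uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
We treat both formulas together. Let $\cQ(u)$ be either $\Var u$ or $\Cov(\phi,u)^2$, and define
\[
\gamma(R)=\inf\{\cE_R(u):u\in C_c^\infty,\ \cQ(u)=1\},\qquad
\gamma_*=\inf\Big\{N(F):\ \sum_i\cQ(F_i)=1\Big\},
\]
where $F\in C_c^\infty(\R^d;\R^m)$ and $m$ is arbitrary. In the first case, $\gamma(R)=\lambda(R)$ and $\gamma_*$ is the right side of \eqref{e:gapformula}. In the second, $\gamma(R)=1/\sigma_R^2(\phi)$ and $1/\gamma_*$ is the right side of \eqref{e:varformula}. Indeed, after a rotation of $\R^m$ only $F_1$ is correlated with $\phi$, and discarding the other components does not increase $N$.

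\emph{Step 1: upper bound.} If $\|\tr R\|_{L^p(\pi)}\le\delta$, H\"older's inequality gives
\begin{equation}\label{e:weak}
\gamma(R)\sum_i\cQ(F_i)\le\sum_i\cE_R(F_i)\le\int\big(|DF|^2+|DF|_\op^2\tr R\big)d\pi\le N(F).
\end{equation}
So $\gamma(R)\le\gamma_*$. This step is valid for all $d$ and $p$.

\emph{Step 2: an optimal measure.} Write $A:B=\tr(A^TB)$. Let $\mathcal B$ be the set of finite measures $\mu$ with positive semidefinite matrix values such that
\[
\int\varphi\,d(\tr\mu)\le\delta\|\varphi\|_{L^q(\pi)}\qquad\text{for all }0\le\varphi\in C_c(\R^d).
\]
This set is convex, bounded and weak-$*$ closed, hence weak-$*$ compact. The set
\[
\mathcal C=\Big\{DF^TDF:\ \sum_i\cQ(F_i)=1\Big\},
\]
with the uniform norm, is convex, because we may concatenate $\sqrt t\,F$ and $\sqrt{1-t}\,F'$. The function
\[
\Psi(\mu,C)=\int\tr C\,d\pi+\int C:d\mu
\]
is affine and continuous in each variable. Under these conditions Sion's minimax theorem \cite{Sion} gives $\max_{\mathcal B}\inf_{\mathcal C}\Psi=\inf_{\mathcal C}\max_{\mathcal B}\Psi$.

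For $C=DF^TDF$ we have $\max_{\mathcal B}\Psi(\cdot,C)=N(F)$. The upper bound follows from $C\le|DF|_\op^2I$. For the lower bound use $\mu=a\,ee^T\pi$, where $e(x)$ is a measurable unit eigenvector for the top eigenvalue of $C(x)$, and optimize over functions $a\ge0$ with $\|a\|_{L^p(\pi)}\le\delta$. We conclude that some $\mu\in\mathcal B$ satisfies
\begin{equation}\label{e:mu}
\|\nabla u\|_\pi^2+\int\nabla u\nabla u^T:d\mu\ge\gamma_*\cQ(u)\qquad(u\in C_c^\infty).
\end{equation}

\emph{Step 3: smoothing.} Choose a smooth $r:\R^d\to(0,1]$ with $|\nabla r|\le1$ and $r(x)|\nabla V(y)|\le1$ whenever $|x-y|\le1$. To construct it, sum a locally finite partition of unity with small positive coefficients. For $0<\eta<1/2$ and $|z|\le1$, the map
\[
T_z(x)=x+\eta r(x)z
\]
is a diffeomorphism of $\R^d$ with $|DT_z-I|_\op\le\eta$ and $|V\circ T_z-V|\le\eta$. It therefore pushes $\pi$ forward to $w_z\pi$, where $w_z=1+O(\eta)$ uniformly in space and in $z$.

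Let $\rho$ be a smooth probability density supported in the unit ball, and define
\[
R_\eta(y)=\frac1{\pi(y)}\int\frac{\rho(z)}{(\eta r(x))^d}\,DT_z(x)\,\mu(dx)\,DT_z(x)^T,\qquad z=\frac{y-x}{\eta r(x)}.
\]
This field is positive semidefinite. It is continuous, because only points with $|x-y|\le\eta$ contribute and $r$ is locally bounded below. For a continuous matrix field $C$ with compact support, the substitution $y=T_z(x)$ gives
\begin{equation}\label{e:push}
\int C:R_\eta\,d\pi=\int\rho(z)\Big(\int DT_z^T(C\circ T_z)DT_z:d\mu\Big)dz.
\end{equation}
Taking $C=\varphi I$ with $\varphi\ge0$, we find
\[
\int\varphi\tr R_\eta\,d\pi\le(1+\eta)^2\delta\sup_z\|\varphi\circ T_z\|_{L^q(\pi)}\le(1+O(\eta))\,\delta\|\varphi\|_{L^q(\pi)}.
\]
So $\|\tr R_\eta\|_{L^p(\pi)}\le(1+O(\eta))\delta$. Now apply \eqref{e:mu} to $u\circ T_z$, average over $z$, and use \eqref{e:push} with $C=\nabla u\nabla u^T$. After dividing $R_\eta$ by a factor $1+O(\eta)$, we obtain
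\begin{equation}\label{e:smooth}
\|\tr R_\eta\|_{L^p(\pi)}\le\delta,\qquad(1+O(\eta))\,\cE_{R_\eta}(u)\ge\gamma_*\inf_{|z|\le1}\cQ(u\circ T_z)\quad(u\in C_c^\infty).
\end{equation}

\emph{Step 4: the gap.} We have
\[
\Var(u\circ T_z)=\min_c\int(u-c)^2w_z\,d\pi\ge(1-O(\eta))\Var u.
\]
Hence $\lambda(R_\eta)\ge(1-O(\eta))\gamma_*$. Since $d\ge3$ or $p=1$, the fields that Theorem~\ref{th:univ} provides for $R_\eta$ belong to $\cG_p(\delta)$. Together with Step~1, this proves \eqref{e:gapformula}.

\emph{Step 5: the variance.} Let $\phi$ be centred. By assumption there is $g_0\in\cG_p(\delta)$ with $\lambda_0=\lambda(g_0g_0^T)>0$, and then $\gamma_*>0$ by Step~1. We have $\langle\phi,u\circ T_z\rangle_\pi=\langle\phi_z,u\rangle_\pi$, where $\phi_z=w_z\,(\phi\circ T_z^{-1})$ is centred. Moreover
\[
\kappa_\eta=\sup_z\|\phi_z-\phi\|_\pi\to0\qquad\text{as }\eta\to0.
\]
This is clear for functions in $C_c$, and it extends to $L^2(\pi)$ because the maps $\phi\mapsto\phi_z$ are uniformly bounded.

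For $t\in(0,1)$ put $R=(1-t)R_\eta+t\,g_0g_0^T$. This field is continuous and satisfies $\|\tr R\|_{L^p(\pi)}\le\delta$, $\cE_R\ge(1-t)\cE_{R_\eta}$ and $\lambda(R)\ge t\lambda_0$. Since
\[
|\langle\phi,u\rangle_\pi|\le\inf_z|\langle\phi_z,u\rangle_\pi|+\kappa_\eta\sqrt{\Var u},
\]
inequality \eqref{e:smooth} yields
\[
\sigma_R(\phi)\le\Big(\frac{1+O(\eta)}{(1-t)\gamma_*}\Big)^{1/2}+\frac{\kappa_\eta}{\sqrt{t\lambda_0}}.
\]
Theorem~\ref{th:univ} gives $\cV_p(\delta,\phi)\le\sigma_R^2(\phi)$. Letting $\eta\to0$ and then $t\to0$, we get $\cV_p(\delta,\phi)\le1/\gamma_*$. Step~1 gives the reverse inequality, and also the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take $p=1$ and normalize $F$ in \eqref{e:gapformula} by $\sup|DF|_\op=1$. Then
\begin{equation}\label{e:lip}
\Var F=\frac12\iint|F(x)-F(y)|^2\pi(dx)\pi(dy)\le\frac12\iint|x-y|^2\pi(dx)\pi(dy)=\tr\Sigma.
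\end{equation}
Since $N(F)\ge\lambda_L\Var F+\delta$, this proves the lower bound in \eqref{e:gapbounds}. In particular \eqref{e:varformula} applies. For a scalar $u$ with $\sup|\nabla u|=1$, we have $N(u)=\|\nabla u\|_\pi^2+\delta\le1+\delta$. Both bounds in \eqref{e:varbounds} now follow from the definitions of $\sigma_L^2(\phi)$ and $\mathsf K(\phi)$.

Use coordinates in which $\Sigma$ is diagonal, and let $g\in\cG_1(\delta)$. Testing with $x_i$ gives $\lambda_Ss_i\le1+\|g\cdot e_i\|_\pi^2$. Hence $\sum_i(\lambda_Ss_i-1)_+\le\delta$, that is, $\lambda_S\le\ell(\delta)$. Also $\delta\ge\sum_i(\ell(\delta)s_i-1)$, which completes \eqref{e:gapbounds}.

If $\pi$ is Gaussian, take $R=(\ell(\delta)\Sigma-I)_+$. It has trace $\delta$ and satisfies $I+R\ge\ell(\delta)\Sigma$. The Gaussian Poincar\'e inequality $\Var u\le\int\nabla u\cdot\Sigma\nabla u\,d\pi$ gives $\lambda(R)\ge\ell(\delta)$. By Theorem~\ref{th:univ}, $\ell(\delta)\le\Lambda_p(\delta)\le\Lambda_1(\delta)\le\ell(\delta)$ when $d\ge3$ or $p=1$.

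It remains to prove \eqref{e:asympt}. Let $\delta_n\to\infty$, and choose normalized maps $F_n$ with
\begin{equation}\label{e:nearmin}
\frac{\int|DF_n|^2d\pi+\delta_n}{\Var F_n}\le\Lambda_1(\delta_n)+\frac1n\le\frac{d+\delta_n}{\tr\Sigma}+\frac1n.
\end{equation}
With \eqref{e:lip}, this forces $\Var F_n\to\tr\Sigma$. The functions $|x-y|^2-|F_n(x)-F_n(y)|^2$ are nonnegative and locally equi-Lipschitz, and their integrals against $\pi\otimes\pi$ tend to zero. So they tend to zero locally uniformly. By Jensen's inequality,
\[
0\le\int_0^1\big(1-|\partial_iF_n(x+te_i)|^2\big)dt\le1-|F_n(x+e_i)-F_n(x)|^2\to0
\]
locally uniformly in $x$. Thus $1-|\partial_iF_n|^2$, which takes values in $[0,1]$, tends to zero in $L^1$ of every unit cube, and hence in $L^1(\pi)$. Therefore $\int|DF_n|^2d\pi\to d$. Now \eqref{e:lip} and \eqref{e:nearmin} give $\Lambda_1(\delta_n)\ge(d+\delta_n)/\tr\Sigma-o(1)$.
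\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plane}]
(a) The matrix $R=(\sqrt{1+\delta}-1)I$ satisfies $\tr R+\det R=\delta$. So the lower bound follows from Theorem~\ref{th:univ}(iii).

For the upper bound we use Hersch's argument \cite{Her}. Let $g\in\cG_\infty(\delta)$ and $M=I+gg^T$, so that $\det M\le1+\delta$. By uniformization, there is a conformal diffeomorphism $\Phi$ from $\R^2$, with the metric $M^{-1}$, onto an open subset of the unit sphere $S^2\subset\R^3$. Hersch's lemma states that a probability measure on $S^2$ without atoms can be moved by a M\"obius transformation to one with barycentre zero. We may thus assume $\int\Phi\,d\pi=0$, and then $\sum_i\Var\Phi_i=1$. Conformality gives
\[
\sum_i\int\nabla\Phi_i\cdot M\nabla\Phi_i\,(\det M)^{-1/2}dx=2\,\mathrm{area}(\Phi(\R^2))\le2\,\mathrm{area}(S^2)<26.
\]
Hence $\lambda_S\le\sum_i\cE_{gg^T}(\Phi_i)\le26\|\pi\|_\infty\sqrt{1+\delta}$.

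(b) By \eqref{e:weak} with $R=\frac\delta2I$, the right side of \eqref{e:gapformula} is at least $1+\delta/2$. By \eqref{e:gapbounds}, $\Lambda_p(\delta)\le1+\delta/2$. Since $\Lambda_p$ is nonincreasing in $p$, it suffices to exclude equality for $1<p<\infty$.

Suppose that $g_n\in\cG_p(\delta)$ have gaps $\lambda_n\to1+\delta/2$. The bilinear forms $B_n=\cE_{g_ng_n^T}-\lambda_n\Cov$ are nonnegative, and
\[
\sum_{i=1}^2B_n(x_i,x_i)=2+\|g_n\|_\pi^2-2\lambda_n\le2+\delta-2\lambda_n\to0.
\]
In particular $\|g_n\|_\pi^2\to\delta$. The functions $|g_n|^2$ and $\delta$ lie in the ball of radius $\delta$ of $L^p(\pi)$, and the norm of their midpoint tends to $\delta$. By uniform convexity, $|g_n|^2\to\delta$ in $L^p(\pi)$.

For $v\in C_c^\infty$ we have $B_n(v,v)\le(1+\delta)\|\nabla v\|_{L^{2q}(\pi)}^2$. The Cauchy--Schwarz inequality for $B_n$ then gives $|B_n(x_i,v)|\le o(1)\|\nabla v\|_{L^{2q}(\pi)}$, uniformly in $v$. Let $P_n=g_ng_n^T-\frac12|g_n|^2I$. Since $\Cov(x_i,v)=\int\partial_iv\,d\pi$,
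\[
B_n(x_i,v)=\int P_ne_i\cdot\nabla v\,d\pi+\int\big(1-\lambda_n+\tfrac12|g_n|^2\big)\partial_iv\,d\pi.
\]
The bracket tends to zero in $L^p(\pi)$, so the first integral is also at most $o(1)\|\nabla v\|_{L^{2q}(\pi)}$ in absolute value.

Put $f_n=\pi\,(g_n\cdot e_1-\mathrm i\,g_n\cdot e_2)^2$ and $\bar\partial=\frac12(\partial_1+\mathrm i\partial_2)$. Then $f_n\bar\partial v=\pi(P_ne_1-\mathrm iP_ne_2)\cdot\nabla v$. Using $\pi\le1$ and the Calder\'on--Zygmund inequality $\|\nabla v\|_{L^{2q}(dx)}\le C\|\bar\partial v\|_{L^{2q}(dx)}$, we obtain
\[
\Big|\int f_n\,\bar\partial v\,dx\Big|\le o(1)\,\|\bar\partial v\|_{L^{2q}(dx)}\qquad(v\in C_c^\infty(\R^2;\mathbb C)).
\]
Let $s=2p/(p+1)<p$ be the exponent conjugate to $2q$, and note that $f_n\in L^s(dx)$. The functions $\bar\partial v$ are dense in $L^{2q}(dx)$, because an element of $L^s(dx)$ that annihilates them is entire and hence zero. So $f_n\to0$ in $L^s(dx)$. This contradicts $|f_n|=\pi|g_n|^2\to\delta\pi$ in $L^s(dx)$.
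\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
Choose coordinates in which $A=\diag(a_1,\dots,a_d)$, and disjoint open intervals $I_1,\dots,I_d\subset(0,1)$. Let $w_i$ be a smooth function on $\R^d/\mathbb Z^d$ that is independent of $y_i$, has mean zero and mean square one, and is supported in $\{y:y_k\in I_i\text{ for all }k\ne i\}$. These supports are disjoint, because for $i\ne j$ there is an index $k\notin\{i,j\}$. The field $U=\sum_i\sqrt{a_i}\,w_ie_i$ therefore satisfies
\[
UU^T-A=\sum_ia_iY_ie_i^T,\qquad Y_i=(w_i^2-1)e_i.
\]
The fields $U$ and $Y_i$ are periodic and divergence-free, with mean zero. Any such field $Y$ equals $\ddiv J[Y]$, where $J[Y]_{jk}=\Delta^{-1}(\partial_kY_j-\partial_jY_k)$ is skew-symmetric; in this formula subscripts denote components. Take $J=J[U]$. Then $\pi g_n=n^{-1}\ddiv(\pi J(n\,\cdot))$, so \eqref{e:div} holds. Below, $C$ depends only on $d$, $K$ and $A$.

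For $v\in C_c^\infty$, integration by parts gives $\int|\nabla V|^2v^2d\pi=\int(v^2\Delta V+2v\nabla V\cdot\nabla v)\,d\pi$. This implies the standard estimate
\begin{equation}\label{e:hardy}
\|v\nabla V\|_\pi^2\le2dK\|v\|_\pi^2+4\|\nabla v\|_\pi^2.
\end{equation}
Using cutoffs, we get $\|\nabla V\|_\pi^2\le2dK$. Write $g_n=U_n+b_n$, where $U_n=U(n\,\cdot)$ and $|b_n|\le C|\nabla V|/n$. Then $g_n$ is admissible. Next, $|U|^2-\tr A=\ddiv\xi$ for a smooth periodic field $\xi$, so
\[
\|U_n\|_\pi^2-\tr A=\frac1n\int\xi(nx)\cdot\nabla V\,d\pi.
\]
This proves the estimate on $\|g_n\|_\pi^2$.

Let $u\in C_c^\infty$ and $f=(1-\cL_A)u$. Such $f$ are dense in $L^2(\pi)$, because $\cL_A$ is essentially self-adjoint on $C_c^\infty$ \cite[Sec.~3.2]{BGL}. With $M=I+A$, Bochner's identity gives
\[
\|f\|_\pi^2=\|u\|_\pi^2+2\cE_A(u)+\int\big(\tr[(M\nabla^2u)^2]+M\nabla u\cdot\nabla^2V\,M\nabla u\big)d\pi.
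\]
Since $\cE_A(u)\le\|f\|_\pi^2$, it follows that $\|\nabla^2u\|_\pi\le C\|f\|_\pi$. Applying \eqref{e:hardy} to $\partial_iu$ then gives $\||\nabla V|\nabla u\|_\pi\le C\|f\|_\pi$. For $v\in C_c^\infty$,
\begin{align*}
(\cE_{g_ng_n^T}-\cE_A)(u,v)={}&\int\big[(b_n\cdot\nabla u)(g_n\cdot\nabla v)+(U_n\cdot\nabla u)(b_n\cdot\nabla v)\big]d\pi\\
&+\sum_ia_i\int\pi\,\partial_iu\;Y_i(nx)\cdot\nabla v\,dx.
\end{align*}
By skew-symmetry, the $i$th integral in the sum equals $-n^{-1}\int\nabla v\cdot J[Y_i](nx)\nabla(\pi\partial_iu)\,dx$. The right side is thus at most $Cn^{-1}\|f\|_\pi\,\cE_{g_ng_n^T}(v)^{1/2}$ in absolute value. The left side equals $\langle\zeta,v\rangle_\pi+\cE_{g_ng_n^T}(\zeta,v)$, where $\zeta=G_Af-G_{g_ng_n^T}f$. By density we may take $v=\zeta$, which gives $\|\zeta\|_\pi\le C\|f\|_\pi/n$.
\end{proof}

\section{Numerical examples}

We evaluate the bounds on the test problems of \cite{APV} and \cite{LPV}. All numbers come from closed formulas, and no simulation is involved.

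The warped Gaussian of \cite{DLP,APV} has potential $V=x_1^2/100+y^2$, where $y=x_2+bx_1^2-100b$ and $b=0.05$. Under $\pi$, the variables $x_1$ and $y$ are independent centred Gaussians with variances $50$ and $1/2$. Hence
\[
\tr\Sigma=50+13=63,\qquad\Var V=1,\qquad\|\nabla V\|_\pi^2=3.02,\qquad\lambda_L\le0.02.
\]
The field used in \cite{APV} is $g=\sqrt\kappa\,J_0\nabla V$, where $J_0$ is the rotation by a right angle. Its energy is $\delta=3.02\,\kappa$, and by \eqref{e:ceiling} its gap never exceeds $3.02$. The table compares this ceiling with the enclosure \eqref{e:gapbounds} of the optimum at the same energy.

\begin{center}
\begin{tabular}{cccc}
\hline
$\kappa$ & energy $\delta$ & gap for $\sqrt\kappa\,J_0\nabla V$ & optimal gap $\Lambda_1(\delta)$\\
\hline
$64$ & $193.28$ & $\le3.02$ & $[3.06,\ 3.10]$\\
$128$ & $386.56$ & $\le3.02$ & $[6.13,\ 6.17]$\\
$256$ & $773.12$ & $\le3.02$ & $[12.27,\ 12.31]$\\
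\hline
\end{tabular}
\end{center}

At $\kappa=256$, the largest strength tested in \cite{APV}, the optimal gap is determined to within $0.4\%$. It is more than four times the gap of any multiple of $J_0\nabla V$.

For the stiff Gaussian $V=\frac12(x_1^2+\eps x_2^2)$ with $\eps$ small, it is shown in \cite{LPV} that $g=\eps^{-1/2}J_0\nabla V$ gives a gap of at least $3-\sqrt5\approx0.76$. This field has energy $\delta=1+1/\eps$, and Theorem~\ref{th:sharp} gives $\Lambda_1(\delta)=1+2\eps/(1+\eps)$. At that energy the linear field is therefore within a modest factor of the best admissible one. At higher energies its gap stays at most $1+\eps$ by \eqref{e:ceiling}, whereas the optimum equals $\eps(2+\delta)/(1+\eps)$ and is unbounded.

\end{document}
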